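# Limits of the mixed-norm approach: Mixing gain and the degree needed to approach the optimum error nonlinearity

Claude

*Autonomous unpublished manuscript*

## Abstract

Mixed-norm adaptive filters add powers of the error to the update in order to approximate the optimum error nonlinearity. We determine how far this can go in the standard performance model, where the a priori error is Gaussian with variance $\zeta$ and independent of the noise. Filters are compared by their convergence rates at equal steady-state error, and stability is not addressed. A convex mixture of the mean-square and mean-fourth costs is at most $3/2$ times as fast as its better constituent, and this constant is sharp. For the first $r$ even powers, the largest gain is of order $\ln r$. We then allow any polynomial nonlinearity of degree $n$, tuned to the noise. Over all sub-Gaussian noise with variance proxy $s^2$, the worst-case loss against the optimum nonlinearity is

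$$(1+o(1))\,(1+2n\,\mathrm e^{-n\mathcal M})\qquad\text{as }\mathcal M=\zeta/s^2\to0,\quad n\mathcal M\to\infty .$$

The guaranteed fraction of the optimum performance therefore jumps from zero to one at $n\sim\mathcal M^{-1}\ln\mathcal M^{-1}$. For noise bounded by $s$, it jumps at the square root of this degree.

*Keywords:* Mixed norm; Least mean fourth; Error nonlinearity; Fisher information; Steady-state analysis; Tracking performance

## 1. Introduction

In non-Gaussian noise, an adaptive filter can benefit from a cost other than the mean-square error. The mean-fourth cost helps for certain short-tailed noises [2], and a mixture of the two costs can outperform both [3]. Sayin, Yilmaz, Demir and Kozat [1] combine this mixture with Krylov-proportionate updates in their Krylov-proportionate normalized least mean mixed norm (KPNLMMN) algorithm. Their justification [1, Remark 6.3] follows [4]. The optimum nonlinearity is the score function of the error density (see also [5]), and an Edgeworth expansion writes it as a series of odd powers. The mixed norm keeps two terms of this series. The argument leaves open how much the two terms can gain, and how many terms are needed to come near the optimum.

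The closest earlier work lies in statistics and information theory. Polynomial approximations of the score give moment bounds on the Fisher information [6]. For Gaussian channels, Alghamdi and Calmon [7,8] study the equivalent problem of approximating the conditional mean. They prove convergence for a fixed input law with a moment generating function. For compactly supported, symmetric, unimodal laws, they prove decay faster than any power of the degree, with constants that depend on the law. Polynomial approximation for Gaussian mixtures is also used in [9], to compare regret with Hellinger distance.

Adaptive filtering calls for a different estimate. The smoothing variance is the excess error of the filter and tends to zero. Moreover, the approximation error must be small *relative* to the Fisher information. We are not aware of an earlier sharp estimate of this kind that is uniform over the noise law.

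Within the performance model of [1], we obtain the following results. (1) We bound the gain of any convex mixture of even-power costs over its best constituent. The bound is sharp for two terms, where it gives $3/2$ for KPNLMMN, and it has the right order for the first $r$ even powers. (2) For every noise law, we approximate the optimum nonlinearity by a bounded band-limited function, with a relative error term and a sharp remainder. (3) For sub-Gaussian noise and small excess error, we find the asymptotically exact worst-case loss of polynomial nonlinearities when $n\mathcal M\to\infty$, and its order for every $n$. (4) We locate the corresponding threshold for bounded noise.

Section 2 describes the model, and Section 3 treats convex mixtures. Section 4 constructs the band-limited approximation, which Section 5 uses to analyze general polynomials. Sections 6 and 7 give examples and conclusions.

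*Notation:* $\varphi_\sigma$ is the $N(0,\sigma^2)$ density and $\varphi=\varphi_1$. For a density $p$, $\|f\|_p^2=\int|f|^2p$, while $\|\cdot\|_1$ and $\|\cdot\|_2$ are Lebesgue norms. Convolution is denoted by $*$. The Fourier transform is $\hat f(\omega)=\int f(x)\mathrm e^{-i\omega x}dx$, and its support is the spectrum of $f$. We write $H_r=\sum_{i\le r}1/i$. The positive constants $c,C$ may change from line to line.

## 2. System description

We observe $d_t=\mathbf w_o^T\mathbf x_t+v_t$ and form the error $e_t=d_t-\mathbf w_t^T\mathbf x_t$. The analysis in [1] concerns the update

$$\mathbf w_{t+1}=\mathbf w_t+\mu\frac{\boldsymbol\Phi_t\mathbf x_t}{\mathbf x_t^T\boldsymbol\Phi_t\mathbf x_t+\epsilon_0}f(e_t),\tag{1}$$

where $\boldsymbol\Phi_t$ is the proportionate or Krylov-proportionate gain. KPNLMMN uses $f(e)=\delta e+2(1-\delta)e^3$ with $\delta\in[0,1]$. As in [4] and [1, Remark 6.3], the noise need not be Gaussian.

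**Assumption 1.** The error is $e=v+e_a$. The a priori error $e_a\sim N(0,\zeta)$, $\zeta>0$, is independent of the noise $v$, whose law is $\nu$.

Define the efficiency of $f$ by

$$J(f)\triangleq\frac{(E[f'(e)])^2}{E[f^2(e)]}.\tag{2}$$

The convergence rate in the recursion [1, Eq. (26)] is set by $\varrho=\mu E[f'(e)]$. In terms of $\varrho$, Theorems 2 and 3 of [1] give the steady-state mean-square deviation $\xi=\zeta/\sigma_x^2$ as

$$\xi=\frac{\varrho\operatorname{Tr}\bar{\mathbf Y}}{2J(f)}+\frac{\operatorname{Tr}\{\mathbf C\mathbf Y^{-1}\}}{2\varrho\sigma_x^2}.\tag{3}$$

Here $\sigma_x^2$ is the input power and $\mathbf C$ is the covariance of the system drift. The matrices $\mathbf Y$ and $\bar{\mathbf Y}$ do not depend on $f$.

Fix $\xi$, and hence the law of $e$. Without drift, the rate is $\varrho=2\xi J(f)/\operatorname{Tr}\bar{\mathbf Y}$. With drift, (3) is solvable exactly when $\operatorname{Tr}\{\mathbf C\mathbf Y^{-1}\}\le\sigma_x^2\xi^2J(f)/\operatorname{Tr}\bar{\mathbf Y}$. Thus both the speed and the tolerable drift are proportional to $J(f)$. Our theorems are statements about (2). The further approximations behind (3) enter only in their interpretation.

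**Remark 2.1.** The efficiency also has a meaning that does not use (3). Replace the denominator in (1) by one, and let $\mathbf x\sim N(\mathbf 0,\sigma_x^2\mathbf I)$ be independent of $v$. Fix $\boldsymbol\Phi$ and $\tilde{\mathbf w}=\mathbf w_o-\mathbf w$. Assumption 1 then holds exactly. The largest mean decrease of $\tilde{\mathbf w}^T\boldsymbol\Phi^{-1}\tilde{\mathbf w}$ in one step, over real $\mu$, is

$$\frac{\zeta^2(E[f'])^2}{\sigma_x^2\{(\operatorname{Tr}\boldsymbol\Phi-\kappa)E[f^2]+\kappa E[e_a^2f^2]/\zeta\}},\qquad\kappa=\frac{\tilde{\mathbf w}^T\boldsymbol\Phi\tilde{\mathbf w}}{\tilde{\mathbf w}^T\tilde{\mathbf w}}.$$

For fixed $f$, $\nu$ and $\zeta$, this is asymptotic to $\zeta^2J(f)/(\sigma_x^2\operatorname{Tr}\boldsymbol\Phi)$ as $\kappa/\operatorname{Tr}\boldsymbol\Phi\to0$.

Let $p$ be the density of $e$, $\psi=-p'/p$ its score, and $I=\|\psi\|_p^2$ its Fisher information. Since $E[f']=E[f\psi]$, we have $J(f)\le I$, with equality for the optimum nonlinearity $f=\psi$. If $v$ has all moments, let $J_n$ be the largest efficiency of a nonzero polynomial of degree at most $n\ge1$. Orthogonal projection and the choice $f(e)=e$ give

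$$I-J_n=\min_{\deg f\le n}\|\psi-f\|_p^2,\qquad J_n\ge\frac1{E[e^2]}.\tag{4}$$

We call $I/J_n$ the *loss* at degree $n$. It is unchanged when $e$ is rescaled.

We begin with nonnegative coefficients, as used in KPNLMMN.

## 3. Convex mixture approach

Let $1\le k_1<\dots<k_r$ be odd integers, and put $J_*=\max_iJ(e^{k_i})$. Write $m(t)=E|e|^t$ and $u_k=e^k/(k\,m(k-1))$, so that $E[u_k']=1$.

For $j<k$, the numbers $2j$ and $k-1$ lie in $[j-1,j+k]$ and have the same sum as its endpoints. Convexity of $\ln m$ therefore gives $m(j+k)m(j-1)\ge m(2j)m(k-1)$. For exponents $j<k$ in our list, it follows that

$$E[u_ju_k]=\frac{m(j+k)}{jk\,m(j-1)m(k-1)}\ge\frac{m(2j)}{jk\,m(j-1)^2}\ge\frac jk\cdot\frac1{J_*}.\tag{5}$$

The last bound also holds for $j=k$.

Up to scale, any convex mixture is $f=\sum_i\theta_iu_{k_i}$ with $\theta_i\ge0$ and $\sum_i\theta_i=1$. Put $\rho_i=k_i/k_{i+1}$. With independent standard normal variables $Z_i$, define

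$$X_1=Z_1,\qquad X_{i+1}=\rho_iX_i+\sqrt{1-\rho_i^2}\,Z_{i+1},\qquad U=Z_1+\sum_{i<r}\sqrt{\frac{1-\rho_i}{1+\rho_i}}\,Z_{i+1}.$$

Then $E[X_iX_l]=k_i/k_l$ for $i\le l$, and $E[UX_i]=1$ by induction. By (5) and the Cauchy–Schwarz inequality,

$$\frac{J_*}{J(f)}=J_*E[f^2]\ge E\Big[\Big(\sum_i\theta_iX_i\Big)^2\Big]\ge\frac1{E[U^2]}.$$

The quantity $E[U^2]$ is known as the magnitude of the set $\{\ln k_i\}$ [14].

Two examples give converse bounds. In both we first let $\zeta\to0$, so that the moments of $e$ tend to those of $v$.

For two exponents $j<k$, take a symmetric $v$ with $|v|=1$ with probability $1-\eta$, and $|v|=((k^2/j^2-1)/\eta)^{1/(2k)}$ otherwise. As $\eta\to0$, $m(t)\to1$ for $t<2k$, while $m(2k)\to k^2/j^2$. Both constituents have limiting efficiency $j^2$, whereas

$$J\Big(\frac{e^j}j+\frac{e^k}k\Big)\to\frac4{2/j^2+2/(jk)}=j^2\frac{2k}{j+k}.$$

This noise combines short and long tails, which is the situation in which [3] found mixing useful.

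For $k_i=2i-1$, take the triangular density $1-|v|$ on $[-1,1]$. Then $m(t)=2/((t+1)(t+2))$, so $J(e^k)=4(2k+1)/(k+1)<8$. The mixture $f=\sum_{i\le r}e^{2i-1}$ has $E[f']=H_r$. Also $|f(v)|\le\min\{r,1/(2y)\}$, where $y=1-|v|$ has density $2y$ on $[0,1]$. Hence $E[f^2]\le\frac14+\frac12\ln2r$. We have proved the following.

**Theorem 1.** *Under Assumption 1 with $E[v^{2k_r}]<\infty$, every convex mixture $f$ of the odd powers $e^{k_1},\dots,e^{k_r}$ satisfies*

$$\frac{J(f)}{\max_iJ(e^{k_i})}\le1+\sum_{i=1}^{r-1}\frac{k_{i+1}-k_i}{k_{i+1}+k_i}.\tag{6}$$

*For $r=2$, the supremum over $\nu$, $\zeta$ and the weights equals the right side. For KPNLMMN it is $3/2$. For $k_i=2i-1$, the supremum lies between $H_r^2/(2+4\ln2r)$ and $1+H_{r-1}/2$, and so has order $\ln r$.*

From now on the coefficients may have either sign, and the benchmark is the optimum nonlinearity itself.

## 4. Approximation by band-limited nonlinearities

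We rescale so that $\zeta=1$ and $p=\nu*\varphi$. In this section $\nu$ is an arbitrary probability law. Differentiation gives $\psi(x)=E[e_a\mid e=x]$ and $\psi'(x)=1-\operatorname{Var}(v\mid e=x)$. Hence $I\le1$ and $\psi'\le1$.

We seek a function with spectrum in $[-\Omega,\Omega]$ that is close to $\psi$. The difficulty is that $I$ can be arbitrarily small, and that division by $p$ creates new frequencies. We show that the division costs only a small multiple of $I$.

### 4.1. Regularizing the denominator

Let $h=\sqrt p$. Since $I=4\|h'\|_2^2$,

$$\|h(\cdot-u)-h\|_2\le|u|\sqrt I/2.\tag{7}$$

Suppose $\psi(x)>t\ge2$. From $\psi'\le1$ we get $\psi(x-1)\ge\psi(x)/2$ and $p(x-1)\ge\mathrm e^{t-1/2}p(x)$. Thus $(\psi^2p)(x)\le4\mathrm e^{1/2-t}(\psi^2p)(x-1)$. The case $\psi(x)<-t$ is symmetric, and integration yields

$$\int_{|\psi|>t}\psi^2p\le16\,\mathrm e^{-t}I.\tag{8}$$

Fix $T\ge4$. The density $W(u)=\frac{3T}2(1+T|u|)^{-4}$ has variance $T^{-2}$. Put $\bar p=p*W$ and $\bar h=\sqrt{\bar p}$. Every Gaussian mixture $p$ satisfies $p(x+u)+p(x-u)\ge2\mathrm e^{-u^2/2}p(x)$. Also $W(y-u)\le(1+T|u|)^4W(y)$. With $\tau=(1-1/(2T^2))^{-1}\le2$, these inequalities give

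$$p\le\tau\bar p,\qquad\bar h(x-u)\le(1+T|u|)^2\,\bar h(x).\tag{9}$$

The value $\bar h(x)$ is the norm of $h(x-\cdot)$ in $L^2(W)$. The triangle inequality in that space and (7) give

$$\|\bar h-h\|_2\le\frac{\sqrt I}{2T},\qquad\|\bar h(\cdot-u)-\bar h\|_2\le\frac{|u|\sqrt I}2.\tag{10}$$

Let $\bar\psi=-p'/\bar p=\psi p/\bar p$. By (9), $|1-p/\bar p|\le1$ and $h|1-p/\bar p|\le4|\bar h-h|$. Use the first bound with (8) where $|\psi|>\sqrt T$, and the second with (10) elsewhere. This gives

$$\|\psi-\bar\psi\|_p\le\big(4\mathrm e^{-\sqrt T/2}+2T^{-1/2}\big)\sqrt I.\tag{11}$$

### 4.2. Frequencies inside the band

Fix a smooth $\chi:\mathbb R\to[0,1]$ that vanishes on $(-\infty,0]$ and equals one on $[1,\infty)$. For $\Omega\ge8$, set $\Delta=\Omega^{-2}$, $\Omega'=\Omega-2\Delta$, and

$$\chi_1(\omega)=1-\chi(|\omega|-\Omega/4),\qquad\chi_3(\omega)=\chi\big((|\omega|-\Omega')/\Delta\big),\qquad\chi_2=1-\chi_1-\chi_3.$$

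Define real Schwartz functions $S_j$ by $\hat S_j=-i\omega\mathrm e^{-\omega^2/2}\chi_j$. They sum to $-\varphi'$, so

$$\bar\psi=F_1+F_2+F_3,\qquad F_j\triangleq(\nu*S_j)/\bar p.$$

The spectrum of $S_1$ lies in $|\omega|\le\Omega/2$, and that of $S_2$ lies in $\Omega/4\le|\omega|\le\Omega-\Delta$.

For a Schwartz function $S$, Fourier inversion gives

$$[S]\triangleq\sup_u(1+|u|)^5|S(u)|\le C\big(\|\hat S\|_1+\|\hat S^{(5)}\|_1\big).\tag{12}$$

Hence $[S_1]\le C$ and $[S_2]\le\Omega^C\mathrm e^{-\Omega^2/32}$. Since $\bar p=\nu*(\varphi*W)$ and $(\varphi*W)(u)\ge c_T(1+|u|)^{-4}$, we have $|F_j|\le C_T[S_j]$ everywhere. The constants $c_T,C_T$ depend on $T$ but not on $\nu$ or $\Omega$.

Choose real, even Schwartz kernels by

$$\hat K_1(\omega)=1-\chi(2|\omega|/\Omega-1),\qquad\hat K_2(\omega)=1-\chi\big((|\omega|-\Omega+\Delta)/\Delta\big).$$

Then $K_1(u)=\Omega K(\Omega u)$ for a fixed $K$, and $[K_2]\le\Omega^C$. Our approximation is

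$$g\triangleq K_1*F_1+K_2*F_2.$$

It is real, has spectrum in $[-\Omega,\Omega]$, and satisfies $|g|\le C_T$.

For $j=1,2$ we have $K_j*S_j=S_j$, and hence $K_j*(\bar pF_j)=\bar pF_j$. Therefore

$$(K_j*F_j-F_j)(x)=\int K_j(u)F_j(x-u)\Big(1-\frac{\bar p(x-u)}{\bar p(x)}\Big)du.$$

By (9),

$$h(x)\Big|1-\frac{\bar p(x-u)}{\bar p(x)}\Big|\le2\sqrt2\,(1+T|u|)^2\,|\bar h(x)-\bar h(x-u)|.$$

Minkowski's inequality and (10) now give

$$\|K_j*F_j-F_j\|_p\le C_T[S_j]\sqrt I\int|uK_j(u)|(1+T|u|)^2du\le\frac{C_T}\Omega\sqrt I.\tag{13}$$

For $j=1$, the last step uses the scaling of $K_1$. For $j=2$, it uses the exponential decay of $[S_2]$.

### 4.3. Frequencies outside the band

It remains to bound $F_3$. Define a Schwartz function $R$ by

$$\hat R(y)=-i(\Omega'+y)\,\mathrm e^{-\Omega'^2/2-\Omega'y}\,\chi(y/\Delta).$$

Then $S_3(u)=2\operatorname{Re}\{\mathrm e^{i\Omega'u}(R*\varphi)(u)\}$. Moreover, $\sup|\hat R|\le\Omega'\mathrm e^{-\Omega'^2/2}$, and (12) gives $[R]\le\Omega^C\mathrm e^{-\Omega'^2/2}$. Put

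$$b(x)=\frac1{h(x)}\int\mathrm e^{-i\Omega'v}\varphi(x-v)\,d\nu(v).$$

Because $\nu$ is a positive measure, $|b|\le h$, and so $\|b\|_2\le1$. We have $\nu*S_3=2\operatorname{Re}\{\mathrm e^{i\Omega'x}R*(hb)\}$. Consequently,

$$hF_3=\frac p{\bar p}\,2\operatorname{Re}\{\mathrm e^{i\Omega'x}(R*b)\}+\frac h{\bar p}\,2\operatorname{Re}\Big\{\mathrm e^{i\Omega'x}\!\int R(u)\big(h(x-u)-h(x)\big)b(x-u)\,du\Big\}.$$

The function $\mathrm e^{i\Omega'x}(R*b)$ has only positive frequencies, so it is orthogonal to its complex conjugate. By Plancherel's theorem, the first term has $L^2$ norm at most $\tau\sqrt2\sup|\hat R|$.

In the second term, (9) gives $h(x)|b(x-u)|/\bar p(x)\le2(1+T|u|)^2$. By (7), the norm of this term is at most $C_T[R]\sqrt I$. Hence

$$\|F_3\|_p\le\tau\sqrt2\,\Omega'\mathrm e^{-\Omega'^2/2}+\frac{C_T}\Omega\sqrt I.\tag{14}$$

Add (11), (13) and (14), and note that $\Omega^2-\Omega'^2\le4/\Omega$. For any $\eta>0$, taking first $T$ and then $\Omega$ large gives

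$$\|\psi-g\|_p\le\eta\sqrt I+(\sqrt2+\eta)\,\Omega\,\mathrm e^{-\Omega^2/2}.$$

Squaring with $(x+y)^2\le(1+\eta^{-1})x^2+(1+\eta)y^2$ proves the next theorem.

**Theorem 2.** *For every $\varepsilon>0$ there are $\Omega_\varepsilon$ and $B_\varepsilon$ with the following property. For every probability law $\nu$, with $p=\nu*\varphi$, and every $\Omega\ge\Omega_\varepsilon$, there is a real $g$ with spectrum in $[-\Omega,\Omega]$ and $|g|\le B_\varepsilon$ such that*

$$\|\psi-g\|_p^2\le\varepsilon I+(2+\varepsilon)\,\Omega^2\mathrm e^{-\Omega^2}.\tag{15}$$

We next convert bandwidth into polynomial degree.

## 5. Performance analysis

Let $\mathcal M=\zeta/s^2$. We study two worst-case losses:

- $L_n(\mathcal M)$ is the supremum of $I/J_n$ over sub-Gaussian noise, meaning $E[\mathrm e^{tv}]\le\mathrm e^{s^2t^2/2}$ for all real $t$.
- $L_n^{\rm b}(\mathcal M)$ is the supremum of $I/J_n$ over zero-mean noise with $|v|\le s$.

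For Gaussian, uniform and symmetric binary noise, the variance proxy $s^2$ can be taken to be the variance. Then $\mathcal M$ is the misadjustment.

We keep $\zeta=1$ and write $A=s=\mathcal M^{-1/2}$ and $\sigma^2=A^2+1$. In both classes, $1\ge I\ge J_n\ge\sigma^{-2}$.

Say that degree $n$ *resolves* bandwidth $\Omega$ if there are polynomials $P_\omega$ of degree at most $n$, continuous in $\omega$, such that

$$\|\mathrm e^{i\omega x}-P_\omega\|_p\le A^{-4}\qquad\text{for }|\omega|\le\Omega.$$

Suppose this holds, with $A\to\infty$, $\Omega\to\infty$ and $\Omega=O(\sqrt{\ln A})$. Fix $\varepsilon<1/3$, take $g$ from Theorem 2 at bandwidth $\Omega-A^{-3}$, and set

$$g_1(x)=g(x)\frac{\sin(x/A^3)}{x/A^3}.$$

Then $\|g-g_1\|_p\le B_\varepsilon\sigma/A^3$ and $\|g_1\|_2\le B_\varepsilon\sqrt{\pi A^3}$. The spectrum of $g_1$ lies in $[-\Omega,\Omega]$. Thus $g_1=\int_{-\Omega}^\Omega G(\omega)\mathrm e^{i\omega x}d\omega$ with $\|G\|_1\le B_\varepsilon\sqrt{\Omega A^3}$.

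The polynomial $f=\operatorname{Re}\int G(\omega)P_\omega\,d\omega$ therefore satisfies $\|g-f\|_p=o(1/A)=o(\sqrt I)$. By (4) and (15), for large $A$,

$$I-J_n\le3\varepsilon I+(2+5\varepsilon)\Omega^2\mathrm e^{-\Omega^2}.$$

Divide by $J_n\ge\sigma^{-2}$ and let $\varepsilon\to0$. Uniformly over the noise laws for which degree $n$ resolves $\Omega$, we obtain

$$\frac I{J_n}\le(1+o(1))\big(1+2A^2\Omega^2\mathrm e^{-\Omega^2}\big).\tag{16}$$

### 5.1. Sub-Gaussian noise

Let $A\to\infty$ and $n/A^2\to\infty$. Assume for now that $n\le4A^2\ln A$.

In $L^2(\varphi_\sigma)$, the orthonormal Hermite coefficients of $\mathrm e^{i\omega x}$ have squared moduli $\mathrm e^{-\lambda}\lambda^k/k!$, where $\lambda=\sigma^2\omega^2$. A Poisson variable of mean $\lambda$ deviates from its mean by $t$ or more with probability at most $2\mathrm e^{-t^2/(2(\lambda+t))}$.

Let $\Pi_n$ be the projection in $L^2(\varphi_\sigma)$ onto polynomials of degree at most $n$. Put $n_\pm=n\pm\sqrt n\ln n$ and $\gamma_n=2\mathrm e^{-(\ln n)^2/4}$. By monotonicity of Poisson tails in $\lambda$, for large $n$,

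$$\begin{aligned}\|(1-\Pi_n)\mathrm e^{i\omega x}\|_{\varphi_\sigma}^2&\le\gamma_n&&\text{if }\sigma^2\omega^2\le n_-,\\ \|\Pi_n\mathrm e^{i\omega x}\|_{\varphi_\sigma}^2&\le\gamma_n&&\text{if }\sigma^2\omega^2\ge n_+.\end{aligned}\tag{17}$$

Here $\gamma_n$ decays faster than every power of $A$. In our range, both $n_\pm/\sigma^2$ and $n_\pm/A^2$ equal $n\mathcal M+o(1)$.

*Upper bound.* We have $-(x-v)^2/2\le t(v-x)+t^2/2$. Exponentiating, averaging over $v$ and choosing $t=x/\sigma^2$ gives $p\le\sigma\varphi_\sigma$. By (17), degree $n$ resolves $\Omega=\sqrt{n_-}/\sigma$ for every noise in the class. Hence (16) yields

$$L_n(\mathcal M)\le(1+o(1))(1+2n\mathrm e^{-n\mathcal M}).\tag{18}$$

*Lower bound.* We use a discrete Gaussian. Such nearly Gaussian discrete laws are familiar from hardness results in learning [11,12], and the sub-Gaussian property used below is standard [13]. Set

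$$\beta=A^2/\sigma^2,\qquad\omega=\sqrt{n_+}/\sigma,\qquad D=2\pi\beta/\omega.$$

Let $\nu$ put mass $D\varphi_A(kD)/Z$ at $kD$ for $k\in\mathbb Z$, where $Z$ normalizes the masses. For $F(v)=\mathrm e^{tv}$ and for $F(v)=\varphi(x-v)$, Poisson summation gives

$$\int F\,d\nu=\frac1Z\sum_{l\in\mathbb Z}\int F(v)\varphi_A(v)\mathrm e^{il\omega v/\beta}dv.$$

For the first choice, the modulus of each term is $\mathrm e^{A^2t^2/2}$ times its positive value at $t=0$. So $\nu$ belongs to the class. The second choice gives

$$p=\frac{\varphi_\sigma\Theta}Z,\qquad\Theta(x)=\sum_{l\in\mathbb Z}q^{l^2}\mathrm e^{il\omega x},\qquad q=\mathrm e^{-n_+/(2A^2)}\to0.$$

Uniformly in $x$, we have $\Theta=1+O(q)$ and $\Theta'=-2q\omega\sin\omega x+O(\omega q^4)$. Also $Z=1+O(q)$. Hence

$$I=(1+o(1))\,\|x\Theta/\sigma^2-\Theta'\|_{\varphi_\sigma}^2.$$

The function inside the norm differs from $x/\sigma^2+2q\omega\sin\omega x$ by a function of norm $O(q/\sigma+\omega q^4)$. These two summands have a positive inner product. Their squared norms are $\sigma^{-2}$ and $2q^2\omega^2(1-\mathrm e^{-2n_+})$. Thus

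$$I\ge(1-o(1))\,\sigma^{-2}(1+2n\mathrm e^{-n\mathcal M}).\tag{19}$$

Now let $f$ have degree at most $n$. Its Hermite expansion gives $|\int f'\varphi_\sigma|\le\|f\|_{\varphi_\sigma}/\sigma$ and $\|f'\|_{\varphi_\sigma}\le\sqrt n\,\|f\|_{\varphi_\sigma}/\sigma$. Applying (17) to each term of $\Theta$ with $l\ne0$, we get

$$|E[f'(e)]|\le\frac{\|f\|_{\varphi_\sigma}}{Z\sigma}\Big(1+\sqrt{n\gamma_n}\sum_{l\ne0}q^{l^2}\Big).$$

Since $E[f^2(e)]=(1+O(q))\|f\|_{\varphi_\sigma}^2$, it follows that $J_n\le(1+o(1))\sigma^{-2}$. Together with (19), this matches (18).

Finally, at $n=\lfloor4A^2\ln A\rfloor$ both $L_n$ and $1+2n\mathrm e^{-n\mathcal M}$ tend to one. Beyond this degree both are nonincreasing and at least one. This removes the upper restriction on $n$ and completes the proof of our main result.

**Theorem 3.** *Under Assumption 1, as $\mathcal M\to0$ and $n\mathcal M\to\infty$, the worst-case loss over sub-Gaussian noise is*

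$$L_n(\mathcal M)=(1+o(1))\big(1+2n\,\mathrm e^{-n\mathcal M}\big).\tag{20}$$

*It is asymptotically attained by a discrete Gaussian noise that depends on $n$ and $\mathcal M$. In particular, if*

$$n=\mathcal M^{-1}\big(\ln\mathcal M^{-1}+\ln\ln\mathcal M^{-1}+z+o(1)\big)$$

*for a fixed real $z$, then $L_n(\mathcal M)\to1+2\mathrm e^{-z}$.*

**Remark 5.1.** By Theorem 3, there is a constant $K$ such that (20) holds within a factor of two for all small $\mathcal M$ and all $n\ge K/\mathcal M$. For smaller $n$, monotonicity gives $c/\mathcal M\le L_n\le1+1/\mathcal M$. Hence, for small $\mathcal M$ and every $n\ge1$, $L_n$ is within absolute constant factors of

$$1+(n+\mathcal M^{-1})\,\mathrm e^{-n\mathcal M}.$$

In particular, any fixed number of Edgeworth terms has the same order of worst-case loss as the mean-square cost alone.

**Remark 5.2.** Passing from band-limited functions to polynomials is a classical device; see [10] for a recent general treatment. The additional ingredient here is (15), whose first term scales with $I$ and whose second term has the exact constant.

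### 5.2. Bounded noise

Let $|v|\le A$ and $n=(\theta+o(1))A\sqrt{2\ln A}$, where $\theta>0$ is fixed.

*Upper bound.* Fix $\eta\in(0,1)$, and put $\ell=(1+\eta)A$ and $\Omega=n/((1+\eta)\ell)$. We use the following fact [15, Theorem 8.2]. Suppose a function is analytic and bounded by $B$ inside the ellipse with foci $\pm1$ and semiaxis sum $\rho>1$. Then its degree-$n$ Chebyshev truncation has error at most $2B\rho^{-n}/(\rho-1)$ on $[-1,1]$.

Apply this to $y\mapsto\mathrm e^{i\omega\ell y}$ with $|\omega|\le\Omega$. Take $\rho=\mathrm e^a$, where $a>0$ satisfies $\sinh a<(1+\eta)a$, and $B=\mathrm e^{n\sinh a/(1+\eta)}$. We obtain polynomials $P_\omega$ with error $O(\mathrm e^{-cn})$ on $[-\ell,\ell]$, where the constants depend on $\eta$.

For $|x|>\ell$, Chebyshev's extremal inequality gives $|P_\omega(x)|\le2(2|x|/\ell)^n\le2\mathrm e^{2n|x|/\ell}$. There we also have $p(x)\le\varphi(|x|-A)\le\mathrm e^{-\eta^2x^2/8}$. Since $n/\ell=O(\sqrt{\ln A})$, this region contributes $O(\mathrm e^{-cA^2})$ to the squared error. So degree $n$ resolves $\Omega$, and (16) gives

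$$L_n^{\rm b}\le(1+o(1))\big(1+A^{2-2\theta^2(1+\eta)^{-4}+o(1)}\big).\tag{21}$$

*Lower bound.* Let $\theta<1$, and let $N$ be the even member of $\{n+5,n+6\}$. On $[-A,A]$, define $\alpha(x)=N\arccos(x/A)$ and

$$\nu_0(x)=\frac8{3\pi A}\Big(1-\frac{x^2}{A^2}\Big)^{3/2},\qquad\nu(x)=\nu_0(x)\Big(1+\frac12\cos\alpha(x)\Big).$$

By Chebyshev orthogonality, $\nu_0\cos\alpha$ integrates to zero against every polynomial of degree at most $n$. In particular, $\nu$ is a symmetric probability density.

Direct integration gives $\int\nu_0'^2/\nu_0=12/A^2$. For $\deg f\le n$, the function $F(x)=E[f(x+e_a)]$ is a polynomial of degree at most $n$. Integration by parts, the bound $\nu_0\le2\nu$ and Jensen's inequality give

$$(E[f'(e)])^2=\Big(\int F'\nu_0\Big)^2\le\frac{12}{A^2}\int F^2\nu_0\le\frac{24}{A^2}E[f^2(e)].$$

Thus $J_n\le24/A^2$.

To bound $I$, put $\Omega_0=N/A$ and consider $|x|\le A/\Omega_0$. The local frequency $\omega(x)=-\alpha'(x)$ satisfies $\Omega_0^2\le\omega(x)^2\le\Omega_0^2+2$. We have

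$$\nu(x-u)=\nu_0(x)\Big(1+\frac12\cos\big(\alpha(x)+\omega(x)u\big)\Big)+O\Big(\frac{\Omega_0(1+u^2)}{A^2}\Big).$$

For $|u|\le A/4$ this is Taylor's formula, because $\nu_0'=O(A^{-2})$ and $\alpha''=O(\Omega_0/A)$ on $[-A/2,A/2]$. For larger $|u|$, it holds because the left side and the main term are both $O(1/A)$. Integrating against $\varphi'(u)$ gives

$$p'(x)=\tfrac12\nu_0(x)\,\omega(x)\,\mathrm e^{-\omega(x)^2/2}\sin\alpha(x)+O(\Omega_0/A^2).$$

On a subset of length at least $cA/\Omega_0$ we have $|\sin\alpha|\ge1/2$. There the main term dominates, since $\mathrm e^{-\Omega_0^2/2}=A^{-\theta^2+o(1)}$ and $\theta<1$. Using $p\le C/A$, we obtain

$$I\ge c\,\Omega_0\mathrm e^{-\Omega_0^2}=A^{-2\theta^2+o(1)}.$$

So $I/J_n\ge A^{2-2\theta^2+o(1)}$. Letting $\eta\to0$ in (21) completes the proof of the last theorem.

**Theorem 4.** *Under Assumption 1, let $\mathcal M\to0$ and $n=(\theta+o(1))\sqrt{\mathcal M^{-1}\ln\mathcal M^{-1}}$ with $\theta$ fixed. The worst-case loss over bounded noise satisfies*

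$$L_n^{\rm b}(\mathcal M)=\mathcal M^{-(1-\theta^2)+o(1)}\quad\text{if }0<\theta<1,\qquad L_n^{\rm b}(\mathcal M)\to1\quad\text{if }\theta>1.$$

**Remark 5.3.** For symmetric noise, $\psi$ and its polynomial projections are odd. Both lower-bound examples are symmetric. Theorems 3 and 4 therefore hold unchanged for symmetric noise and odd polynomials, which is the setting of [1, Remark 6.3].

**Remark 5.4.** The lower bounds apply to every choice of coefficients, including choices made with full knowledge of the noise. The upper bounds use such knowledge. They do not assert that the recursion (1) is stable for the resulting polynomial.

## 6. Numerical examples

The following values are evaluations of the formulas above, not simulations.

First, take the two-level noise magnitude of Section 3 with $(j,k)=(1,3)$. Its second, fourth and sixth moments tend to $1$, $1$ and $9$. The mean-square and mean-fourth costs both have limiting efficiency $1$. KPNLMMN with $\delta=6/7$ has limiting efficiency $3/2$, a gain of 1.76 dB. By Theorem 1, no noise law and no combination weight gives more.

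Second, take triangular noise with $\zeta\to0$. The two constituents have efficiencies $6$ and $7$. The best mixture of them is proportional to $e+7e^3$ and has efficiency $135/19\approx7.11$. No single odd power reaches $8$, although mixtures of many powers have unbounded efficiency.

Finally, the leading term in (20) equals a loss of two when $2n\mathrm e^{-n\mathcal M}=1$. The large root of this equation is as follows.

| $\mathcal M$ | $10^{-1}$ | $10^{-2}$ | $10^{-3}$ |
|---|---|---|---|
| Degree $n$, rounded | 45 | 728 | 9893 |

These values indicate scale only, since we have not quantified the $o(1)$ term in (20).

## 7. Conclusion

In the Gaussian a priori error model, mixing the mean-square and mean-fourth costs improves on the better of them by at most the sharp factor $3/2$. Adding powers eventually recovers the optimum performance uniformly over sub-Gaussian noise, but for small $\mathcal M$ it does so only beyond a sharp threshold in the degree. The threshold is asymptotic to $\mathcal M^{-1}\ln\mathcal M^{-1}$, and to the square root of this for bounded noise. When $n\mathcal M$ stays bounded, we have determined the worst-case sub-Gaussian loss only up to constant factors. Whether the discrete Gaussian remains extremal there is open.

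## References

[1] M.O. Sayin, Y. Yilmaz, A. Demir, S.S. Kozat, The Krylov-proportionate normalized least mean fourth approach: Formulation and performance analysis, *Signal Process.* 109 (2015) 1–13.

[2] E. Walach, B. Widrow, The least mean fourth (LMF) adaptive algorithm and its family, *IEEE Trans. Inf. Theory* 30 (1984) 275–283.

[3] O. Tanrikulu, J.A. Chambers, Convergence and steady-state properties of the least-mean mixed-norm (LMMN) adaptive algorithm, *IEE Proc. Vis. Image Signal Process.* 143 (1996) 137–142.

[4] T.Y. Al-Naffouri, A.H. Sayed, Adaptive filters with error nonlinearities: mean-square analysis and optimum design, *EURASIP J. Appl. Signal Process.* 4 (2001) 192–205.

[5] S.C. Douglas, T.H.-Y. Meng, Stochastic gradient adaptation under general error criteria, *IEEE Trans. Signal Process.* 42 (1994) 1335–1351.

[6] R.G. Jarrett, Bounds and expansions for Fisher information when the moments are known, *Biometrika* 71 (1984) 101–113.

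[7] W. Alghamdi, F.P. Calmon, Polynomial approximations of conditional expectations in scalar Gaussian channels, arXiv:2102.05970, 2021.

[8] W. Alghamdi, F.P. Calmon, Measuring information from moments, arXiv:2109.00649, 2021.

[9] J. Chen, Y. Wu, Sharp regret–Hellinger bounds for Gaussian empirical Bayes via polynomial approximation, arXiv:2605.02070, 2026.

[10] F. Koehler, B. Wu, Constructive approximation under Carleman's condition, with applications to smoothed analysis, arXiv:2512.04371, 2025.

[11] I. Diakonikolas, D.M. Kane, A. Stewart, Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures, in: *Proc. FOCS*, 2017.

[12] J. Bruna, O. Regev, M.J. Song, Y. Tang, Continuous LWE, in: *Proc. STOC*, 2021.

[13] D. Micciancio, C. Peikert, Trapdoors for lattices: simpler, tighter, faster, smaller, in: *Proc. EUROCRYPT*, 2012.

[14] T. Leinster, The magnitude of metric spaces, *Doc. Math.* 18 (2013) 857–905.

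[15] L.N. Trefethen, *Approximation Theory and Approximation Practice*, SIAM, Philadelphia, 2013.
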